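# ON THE COST OF VERIFYING TERMINATION IN RETROSPECTIVE-APPROXIMATION ALGORITHMS FOR CONVEX SIMULATION-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) asks a solver for a point within distance $\varepsilon$ of a minimizer. A solver that does not know the curvature of its objective cannot infer this distance from the gradient. We determine the cost of verifying the requirement with Type I error $\alpha$, for unconstrained problems in $q$ dimensions with a gradient oracle. The error guarantee must hold for every differentiable convex objective, while cost is measured on smooth, strongly convex objectives with condition number $\kappa$. We prove that (i) a procedure given no problem constants needs only $O(\sqrt\kappa\log(\kappa q/\alpha))$ calls beyond the usual cost of optimization; (ii) when $\kappa$ lies between a universal constant and $q^{2-\eta}$, for fixed $\eta>0$, the least worst-case cost is $\Theta(\min\{q,\sqrt\kappa\log(q/\alpha)\})$ for all $0\le\alpha\le1/5$, and is $(1+o(1))q$ for $\alpha=0$; and (iii) for fixed $\kappa$ and $\alpha$, verifying a solution to the underlying stochastic problem multiplies the canonical work $M\ge2$ by $\Theta(1+q/\log(Mq))$. In (iii), sample paths are convex and the gradient noise satisfies a sign condition.

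## 1 INTRODUCTION AND PROBLEM STATEMENT

In the Simulation-Optimization (SO) problem, we seek a minimizer $x^*$ of a function $G$ that can only be estimated. The $k$th iteration of an RA algorithm builds a sample-path function $\overline y_{m_k}$ from $m_k$ replications. It ends once the solver holds a point $X_k$ within distance $\varepsilon_k$ of a minimizer $X_k^*$ of that function.

Pasupathy (2006) bases his theory of parameter choice on this criterion, and checks it in one dimension with a three-point bracket. He observes that the criterion often cannot be verified. He suggests a hypothesis test, and asks how its Type I error $\alpha_k$ should be traded against computing effort. We answer this question for convex problems with observable gradients, in the following form.

**Given:** A point $x_0\in\mathbf R^q$, a tolerance $\varepsilon>0$, a level $\alpha\in[0,1/5]$, and an oracle that returns $f(x)$ and $\nabla f(x)$ in one call. The function $f:\mathbf R^q\to\mathbf R$ is convex and differentiable, and nothing else about it is guaranteed.

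**Find:** A point $X$ within distance $\varepsilon$ of a minimizer of $f$, and stop.

Procedures may be adaptive and randomized. A procedure is *$\alpha$-reliable* if, for every such $f$,
$$\Pr\{\text{it stops, and no minimizer of } f \text{ is within distance }\varepsilon\text{ of its output}\}\le\alpha .$$

Let $\mathcal S(\mu,L)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Write $\kappa=L/\mu$, and let $x_f$ be the minimizer of $f\in\mathcal S(\mu,L)$. We measure the cost of verification by
$$N^*(\alpha)=\inf_{\alpha\text{-reliable procedures}}\ \sup\big\{\mathrm E[\text{number of calls}]:\ f\in\mathcal S(\mu,L),\ \|x_0-x_f\|\le\varepsilon\big\}.$$
Here the starting point already meets the tolerance, so all of the effort goes into establishing that fact. The procedure may be tuned to $\mu$ and $L$, but it must remain reliable when they are wrong.

We address three questions.

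(i) Can the criterion be verified without a bound on curvature, at a cost comparable to that of solving?

(ii) What is the trade-off between $\alpha$ and computing effort?

(iii) What does it cost to verify that the output of RA is close to $x^*$ itself?

Section 3 answers the first question affirmatively. Sections 4 and 5 answer the second with our main result: for a universal constant $\kappa_0$ and any fixed $\eta\in(0,2)$,
$$N^*(\alpha)=\Theta\big(\min\{q,\ \sqrt\kappa\log(q/\alpha)\}\big)\qquad\text{when }\kappa_0\le\kappa\le q^{2-\eta}.$$
Section 6 answers the third for fixed $\kappa$ and $\alpha$, under the noise condition stated there.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\log(1/0)=\infty$.

## 2 LITERATURE REVIEW

### 2.1 Termination in Simulation-Optimization

RA is due to Chen and Schmeiser (2001), and Pasupathy (2006, 2010) characterizes efficient sample sizes and tolerances. Newton et al. (2024) end each iteration with a test on the gradient norm. Such a test bounds the distance to the solution only through the strong-convexity constant.

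Shapiro and Homem-de-Mello (1998) test optimality conditions. Mak, Morton, and Wood (1999) and Bayraksan and Morton (2011) bound the optimality gap. The coverage of these methods is asymptotic. Aolaritei et al. (2026) give finite-sample stopping rules for the distance to the solution, with $\mu$ and a noise bound known.

### 2.2 Parameter-Free Methods and Certificates

Lan, Ouyang, and Zhang (2023) make the gradient small at the optimal rate without knowing $\mu$ or $L$. Jiang, Tang, and Zhang (2026) adapt to unknown growth and smoothness, but their certificate yields an error bound only in terms of the unknown growth constant. The certificates of Nemirovski, Onn, and Rothblum (2010) bound the objective gap over a given bounded set. Our procedures keep the accelerated rate and bound the distance to a minimizer, with convexity and differentiability as the only promises.

### 2.3 Randomized Linear Algebra

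For quadratic $f$, verification is closely tied to bounding the smallest eigenvalue from below. Dixon (1983) and Kuczyński and Woźniakowski (1992) bound extreme eigenvalues using the fact that a random vector is rarely almost orthogonal to a fixed one. Procedure A below carries their idea to general convex functions.

Lower bounds on the number of matrix-vector products are known for eigenvectors (Simchowitz, El Alaoui, and Recht 2018), eigenvalues (Braverman et al. 2020), Gaussian sampling (Chewi et al. 2023), and linear systems (Dereziński, Epperly, and Meyer 2026). Terms of the form $\sqrt\kappa\log q$ appear in the first and third of these. We take from Braverman et al. the observation that adaptive queries to a Wishart matrix leave a Wishart Schur complement. To our knowledge, the joint dependence on $\kappa$, $q$ and $\alpha$ obtained here is new even for quadratics.

## 3 CONDITIONS FOR RELIABLE TERMINATION

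### 3.1 Overview

If $X$ fails the criterion, there is one direction along which no gradient near $X$ can have an appreciable positive component. Our tests rule out such a direction.

**Lemma 1** *Assume that the differentiable convex function $f$ has no minimizer within distance $\varepsilon$ of $X$. Then there is a unit vector $u$, depending only on $f$, $X$ and $\varepsilon$, such that $z=X+\varepsilon u$ satisfies $f(z)\le f(y)$ and $\nabla f(y)^T(z-y)\le0$ whenever $\|y-X\|\le\varepsilon$.*

**Proof:** Let $z$ minimize $f$ over the closed ball of radius $\varepsilon$ about $X$. It lies on the boundary, since otherwise it would be a global minimizer. Convexity gives $\nabla f(y)^T(z-y)\le f(z)-f(y)\le0$. □

If $\xi$ is uniform on the unit sphere of $\mathbf R^q$ and $u$ is a fixed unit vector, then
$$\Pr\{|\xi^Tu|\le t\}\le t\sqrt q .\tag{1}$$
Indeed, for $q\ge3$ the density of $\xi^Tu$ is at most $\sqrt{q/(2\pi)}$, and the cases $q=1,2$ are immediate.

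We use the parameter-free method of Lan, Ouyang, and Zhang (2023) as a subroutine $\mathrm{Solve}(\phi,x,\gamma)$. Given no constants, it starts at $x$ and seeks $y$ with $\|\nabla\phi(y)\|\le\gamma$. For $\phi\in\mathcal S(\mu,L)$ it succeeds within
$$C\sqrt\kappa\,\log\big(2+\|\nabla\phi(x)\|/\gamma\big)\tag{2}$$
calls. On any function, we let it return only after observing $\|\nabla\phi(y)\|\le\gamma$.

Both procedures first compute $\ell=\|\nabla f(x_0+e_1)-\nabla f(x_0)\|$, replaced by $1$ if it is zero. For $f\in\mathcal S(\mu,L)$ we have $\mu\le\ell\le L$. We write $R=\|x_0-x_f\|$.

### 3.2 A Randomized Procedure

We add a small random linear term to $f$, once with each sign, and check that the solution barely moves.

**Procedure A.** Set $X=x_0$ and $j=1$.

1. Set $\delta=\delta_j=(\alpha/(2q))^{2^j}$ and $\lambda=\ell\delta^2\varepsilon/3$.
2. Replace $X$ by $\mathrm{Solve}(f,X,\delta\lambda)$.
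3. Draw a fresh uniform unit vector $\xi$. Compute $Y_\pm=\mathrm{Solve}(f(x)\mp\lambda\xi^Tx,\,X,\,\delta\lambda)$.
4. If $\|Y_+-X\|\le\delta\varepsilon$ and $\|Y_--X\|\le\delta\varepsilon$, stop and return $X$. Otherwise increase $j$ by one and go to Step 1.

**Theorem 1** *Assume that $0<\alpha\le1/5$. Then*

*(a) Procedure A is $\alpha$-reliable;*

*(b) for $f\in\mathcal S(\mu,L)$, it always stops within $C\sqrt\kappa\,[\log(1+R/\varepsilon)+\log(\kappa q/\alpha)]$ calls.*

**Proof:** (a) Condition on everything that precedes the draw of $\xi$ in stage $j$. Suppose that $X$ fails the criterion, and take $u$ from Lemma 1. If the stage stops, then
$$\varepsilon\,\nabla f(Y_\pm)^Tu\le\nabla f(Y_\pm)^T(Y_\pm-X)\le(1+\delta)\lambda\delta\varepsilon .$$
Since $\|\nabla f(Y_\pm)\mp\lambda\xi\|\le\delta\lambda$, this gives $|\xi^Tu|\le3\delta$. By (1), the total error probability is at most $3\sqrt q\sum_j\delta_j\le6\sqrt q\,\delta_1\le\alpha$.

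(b) Strong convexity gives
$$\|Y_\pm-X\|\le\|\nabla f(Y_\pm)-\nabla f(X)\|/\mu\le3\lambda/\mu\le\kappa\delta^2\varepsilon.$$
So the procedure stops no later than the first stage $J$ with $\delta_J\le1/\kappa$. This stage has $1/\delta_J\le\max\{1/\delta_1,\kappa^2\}$.

By (2), the first solve costs at most $C\sqrt\kappa\log(\kappa(1+R/\varepsilon)/\delta_1)$. Every other solve in stage $j$ costs at most $C\sqrt\kappa\log(1/\delta_j)$. These bounds double with $j$, so they sum to at most $C\sqrt\kappa\log(1/\delta_J)$. □

### 3.3 A Procedure That Never Errs

To obtain certainty, we enclose the minimizer in a simplex cut out by $q+1$ gradients. Solving one perturbed problem per facet would cost about $q\sqrt\kappa$ calls. We instead collect $q$ robustly independent gradients directly, and solve only for the last facet. Step 3 is the determinant exchange used by Awerbuch and Kleinberg (2008) to construct barycentric spanners.

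**Procedure B.** Choose $\rho\in(0,1/2]$. Set $r=\rho\varepsilon/(64q^9)$ and $\tau=\ell r/(2q^2)$.

1. Compute $X=\mathrm{Solve}(f,x_0,\tau)$.
2. For $i=1,\dots,q$, take a unit vector $v$ orthogonal to $g_1,\dots,g_{i-1}$. Set $x_i=X+rv$ and $g_i=\nabla f(x_i)$.
3. While some $g_i$ is at distance less than $\rho\tau$ from the span of the others, take a unit vector $v$ orthogonal to the others. Reset $x_i=X+rv$ and $g_i=\nabla f(x_i)$.
4. Compute $x_{q+1}=\mathrm{Solve}(f(x)+\sum_{i\le q}g_i^Tx,\,X,\,\rho\tau/2)$ and $g_{q+1}=\nabla f(x_{q+1})$.
5. Let $\mathcal P=\{z:g_i^T(z-x_i)\le0,\ i=1,\dots,q+1\}$. Return $X$ if $\mathcal P$ and $x_1,\dots,x_{q+1}$ lie in the open ball of radius $\varepsilon$ about $X$. Otherwise never stop.

**Theorem 2** *Assume that $q\ge2$. Then*

*(a) Procedure B is $0$-reliable;*

*(b) for $f\in\mathcal S(\mu,L)$ with $\kappa\le q^2$, it stops after at most*
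$$q+\frac{q\log(3\kappa)}{\log(1/\rho)}+C\sqrt\kappa\,\big[\log(1+R/\varepsilon)+\log(q/\rho)\big]$$
*calls.*

**Proof:** (a) If a returned point failed the criterion, the boundary point $z$ of Lemma 1 would belong to $\mathcal P$. Step 5 excludes this.

(b) We have $\|\nabla f(X)\|\le\tau\le\mu r/2$. Hence, for every unit vector $v$,
$$v^T\nabla f(X+rv)\ge\mu r/2,\qquad\|\nabla f(X+rv)\|\le3Lr/2 .$$
After Step 2, $|\det(g_1,\dots,g_q)|\ge(\mu r/2)^q$. Each exchange multiplies this quantity by at least $1/\rho$, and by Hadamard's inequality it never exceeds $(3Lr/2)^q$. There are therefore at most $q\log(3\kappa)/\log(1/\rho)$ exchanges. By (2), the two solves account for the last term of the bound.

It remains to show that Step 5 accepts. After Step 3, each vector of the basis dual to $g_1,\dots,g_q$ has norm at most $1/(\rho\tau)$. Consequently $g_{q+1}=-\sum_{i\le q}\lambda_ig_i$ with $1/2\le\lambda_i\le3/2$. This gives $\|g_{q+1}\|\le3qLr$, and strong convexity gives $\|x_{q+1}-X\|\le4q\kappa r<\varepsilon$.

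Let $z\in\mathcal P$ and $y=z-X$. Then $g_i^Ty\le2Lr^2$ for $i\le q$, and $g_{q+1}^Ty\le12q^2\kappa Lr^2$. For $i\le q$ it follows that
$$-\lambda_ig_i^Ty=g_{q+1}^Ty+\sum_{l\le q,\ l\ne i}\lambda_lg_l^Ty\le15q^2\kappa Lr^2 .$$
So $|g_i^Ty|\le30q^2\kappa Lr^2$. Expanding $y$ in the dual basis gives
$$\|y\|\le\frac{30q^3\kappa Lr^2}{\rho\tau}\le\frac{60q^5\kappa^2r}{\rho}<\varepsilon .\qquad\square$$

## 4 A LOWER BOUND FOR ALL PROCEDURES

We compare a random positive definite matrix with one that has a hidden null vector. A reliable procedure can rarely stop on a quadratic built from the second matrix. It therefore cannot stop on the first until it can tell the two apart.

### 4.1 An Exact Likelihood Ratio

Fix an integer $a\ge2$. Let $\Gamma$ be a $(q+a)\times q$ matrix of independent standard normal entries, and let $u$ be an independent uniform unit vector. Define two laws by
$$P_0:\ H=\Gamma^T\Gamma,\qquad\qquad P_1:\ H=(I-uu^T)\Gamma^T\Gamma(I-uu^T).$$
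We write $\mathrm E_0$ and $\mathrm E_1$ for the corresponding expectations.

Consider a deterministic procedure that adaptively chooses orthonormal vectors $v_1,v_2,\dots$ and observes the transcript $T_i=(Hv_1,\dots,Hv_i)$. Let $V_i$ be the span of $v_1,\dots,v_i$. Write $H$ in blocks according to $V_i\oplus V_i^\perp$, and set
$$B_i=H_{11}^{-1}H_{12},\qquad S_i=H_{22}-H_{21}B_i .$$
The matrix $B_i$ is determined by $T_i$. Given $T_i$, the next observation is equivalent to the pair $(h_{i+1},g_{i+1})$ defined by
$$S_iv_{i+1}=h_{i+1}v_{i+1}+\sqrt{h_{i+1}}\,g_{i+1},\qquad g_{i+1}\in V_{i+1}^\perp .$$

Under $P_1$, let $s_i$ be the squared length of the projection of $u$ onto $V_i$. Let $w_i$ be the normalized projection of $u$ onto $V_i^\perp$. Since $Hu=0$, the vector $u$ is a positive multiple of $w_i-B_iw_i$. Thus
$$(1-s_i)^{-1}=1+\|B_iw_i\|^2 .\tag{3}$$

When discussing the step from $i$ to $i+1$, we write $p=q-i$ and $d=p+a$. We abbreviate $v_{i+1},h_{i+1},g_{i+1},w_{i+1}$ to $v,h,g,w'$. We define $\theta$ and $r$ by
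$$w_i=\theta v+\sqrt{1-\theta^2}\,w',\qquad r=\theta/\sqrt{1-\theta^2}.$$
Then $1-s_{i+1}=(1-s_i)(1-\theta^2)=(1-s_i)/(1+r^2)$. Finally, $c_p$ denotes the mean of a $\chi_{p-1}$ variable. That variable has variance at most one, so $c_p^2\ge p-2$.

**Lemma 2** *Let $n\le q-1$ and $i<n$.*

*(a) Under $P_0$ and given $T_i$, the variable $h$ is $\chi^2_d$, and $g$ is an independent standard normal vector in $V_{i+1}^\perp$.*

*(b) Under $P_1$ and given $(T_i,u)$, the variable $h/(1-\theta^2)$ is $\chi^2_d$.*

*(c) Take as reference the law in which $T_n$ follows $P_0$ and $w_n$ is conditionally uniform on the unit sphere of $V_n^\perp$. Under $P_1$, the pair $(T_n,w_n)$ has density*
$$D_n(1-s_n)^{-a/2},\qquad\text{where}\quad D_n=\prod_{i=0}^{n-1}c_{q-i}\,h_{i+1}^{-1/2}.$$

**Proof:** We prove the lemma by induction, together with the following claim. Under $P_1$ and given $(T_i,u)$, the matrix $S_i$ has the law of $Z^TZ$, where $Z$ has $d$ independent standard normal rows in $V_i^\perp\cap w_i^\perp$. The claim and (c) hold at step zero.

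By (c) at step $i$, we have $|\theta|<1$ almost surely. Decompose $Z=t(v-rw')^T+Z'$. Here $t\sim N(0,(1-\theta^2)I_d)$, and $Z'$ is independent of $t$ with standard normal rows in $V_{i+1}^\perp\cap w'^\perp$. Then
$$h=\|t\|^2,\qquad g=-\sqrt h\,rw'+Z'^Tt/\|t\|,\qquad S_{i+1}=Z'^T(I-tt^T/h)Z' .$$
Given $t$, the vector $Z'^Tt/\|t\|$ is standard normal in $V_{i+1}^\perp\cap w'^\perp$ and independent of $S_{i+1}$. This proves (b) and the claim at step $i+1$. Also $h>0$ almost surely, so the next block $H_{11}$ is invertible. The same decomposition, with $\theta=r=0$ and no orthogonality constraint, proves (a).

For (c), suppose first that $w_i$ is uniform. Then $w'$ is uniform and independent of $r$, and $r$ has density $(2\pi)^{-1/2}c_p(1+r^2)^{-p/2}$. Given $r$, the density of $h$ relative to the $\chi^2_d$ law is $(1+r^2)^{d/2}e^{-hr^2/2}$. Change variables from $r$ to $g^Tw'=-\sqrt h\,r$. The density of $(h,g,w')$ relative to the reference law becomes
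$$c_p\,h^{-1/2}(1+r^2)^{a/2}.$$
Since $(T_i,w_i)$ is a function of $(T_{i+1},w')$, the actual density at step $i+1$ is this factor times the density at step $i$. □

### 4.2 Closeness of the Two Transcripts

The factor $D_n$ will give the dependence on $\alpha$. The dependence on dimension comes from the next lemma.

**Lemma 3** *There is a universal constant $a_0$ with the following property. If $a_0\le a\le q$ and $n\le(q\log a)/(336a)$, then the laws of $T_n$ under $P_0$ and $P_1$ are within total variation distance $1/10$.*

**Proof:** For $i\le n$ we have $p\ge3q/4$. Put $y_i=1+as_i$ and $U_i=\mathrm E_1[y_i^2\mid T_i]$. We show that $U_i$ grows slowly, and that an observation is nearly uninformative while $U_i$ is small.

*Step 1: posterior moments.* Condition on $T_i$ under $P_1$ and drop the index $i$. By Lemma 2(c) and (3), $w$ has density proportional to $Q^{a/2}$ on the sphere, where $Q=1+\|Bw\|^2$ and $s=1-1/Q$.

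Use coordinates $w_{(j)}$ in an orthonormal eigenbasis $\{e_j\}$ of $B^TB$, with eigenvalues $b_j$. The tangent field $w_{(j)}(e_j-w_{(j)}w)$ has divergence $1-pw_{(j)}^2$ on the sphere. Let $\mathcal D$ denote differentiation along this field. For smooth $\phi$, integration by parts gives
$$p\,\mathrm E[\phi w_{(j)}^2]=\mathrm E\big[\phi+\mathcal D\phi+(a/2)\phi\,\mathcal D\log Q\big].$$
Now $\mathcal DQ=2w_{(j)}^2(b_j-\|Bw\|^2)\le2(Q-1)$, so $\mathcal D\log Q\le2s$ and $\mathcal Ds\le2s$. Each of the functions $\phi=1,\ y,\ w_{(j)}^2$ is nonnegative and satisfies $\mathcal D\phi\le2\phi$. For each of them, therefore, $p\,\mathrm E[\phi w_{(j)}^2]\le3\,\mathrm E[\phi y]$.

Both $y$ and the law of $w$ are invariant under sign changes of the coordinates. Hence, for every unit vector $e\in V_i^\perp$,
$$\mathrm E(e^Tw)^2\le\frac{3\sqrt U}{p},\qquad\mathrm E[y(e^Tw)^2]\le\frac{3U}{p},\qquad\mathrm E(e^Tw)^4\le\frac{27U}{p^2}.\tag{4}$$
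The last bound uses $\mathrm E(e^Tw)^4\le3\max_j\mathrm Ew_{(j)}^4$.

Since $y_{i+1}\le y_i+a\theta^2$ and $\theta=v^Tw_i$, the bounds (4) give
$$\mathrm E_1[U_{i+1}\mid T_i]\le(1+6a/p+27a^2/p^2)U_i\le(1+56a/q)U_i .\tag{5}$$
As $U_0=1$, the maximal inequality for nonnegative supermartingales yields
$$P_1\{\max_{i\le n}U_i>a^{1/3}\}\le e^{56an/q}a^{-1/3}\le a^{-1/6}.\tag{6}$$

*Step 2: the size of $B_i$.* Suppose that $U_i\le a^{1/3}$, and put $t=\|B_i\|^2/(4p)$, using the operator norm. Both $s$ and $Q^{a/2}$ increase with $Q$. The posterior mean of $s$ is therefore at least its mean under the uniform law. By (1), applied to the top eigenvector of $B_i^TB_i$, the latter mean is at least $t/(2(1+t))$. Thus $t/(1+t)\le2\sqrt{U_i}/a$, which is at most $1/2$ for large $a$. It follows that
$$\beta^2:=1+\|B_i\|^2\le17q\sqrt{U_i}/a .\tag{7}$$

*Step 3: one observation.* Continue to condition on $T_i$, with $U_i\le a^{1/3}$. Let $\mathcal L(h,g)$ be the likelihood ratio of $P_1$ to $P_0$ for the next observation. Let $\overline{\mathcal L}(h)$ be the likelihood ratio for $h$ alone. We bound the squared Hellinger distance by
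$$\mathrm E_0(\sqrt{\mathcal L}-1)^2\le2\,\mathrm E_0\Big(\sqrt{\overline{\mathcal L}}-1\Big)^2+2\,\mathrm E_0\Big(\sqrt{\mathcal L}-\sqrt{\overline{\mathcal L}}\Big)^2 .\tag{8}$$

The squared Hellinger distance between $(1-\theta^2)\chi_d^2$ and $\chi_d^2$ is at most $2$. It is also at most their Kullback–Leibler divergence, $(d/2)(-\theta^2-\log(1-\theta^2))$. For $d\ge8$, it is therefore at most $d\theta^4$. By convexity and (4), the first term of (8) is at most $CU_i/q$.

For fixed $h$, the mean over $g$ of $(\sqrt{\mathcal L}-\sqrt{\overline{\mathcal L}})^2$ is at most $2\operatorname{Var}_g\sqrt{\mathcal L}$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi\le\mathrm E\|\nabla\phi\|^2$, then bounds the second term of (8) by
$$\mathcal I=\mathrm E_1\|\nabla_g\log\mathcal L\|^2 .$$

By Lemma 2(c), $\mathcal L$ is proportional to the integral over uniform $w'$ of $h^{-1/2}\widetilde Q^{a/2}$, where
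$$\widetilde Q=(1-s_{i+1})^{-1}=1+r^2+\|B_i(w'+rv)\|^2,\qquad r=-g^Tw'/\sqrt h .$$
Differentiating under the integral gives
$$\nabla_g\log\mathcal L=-\frac a{\sqrt h}\,\mathrm E_1[\zeta w'\mid T_{i+1}],\qquad\zeta=\frac{r+(B_iv)^TB_i(w'+rv)}{\widetilde Q}.$$
The Cauchy–Schwarz inequality shows that
$$\zeta^2\le\beta^2(\widetilde Q-1)/\widetilde Q^2\le\beta^2s_{i+1}(1-\theta^2).$$
Together with (4) at step $i+1$, it also shows that
$$\big\|\mathrm E_1[\zeta w'\mid T_{i+1}]\big\|^2\le\frac{3\sqrt{U_{i+1}}}{p-1}\,\mathrm E_1[\zeta^2\mid T_{i+1}].$$

By Lemma 2(b), $W=h/(1-\theta^2)$ is independent of $y_{i+1}$, and $\mathrm E_1W^{-2}\le(d-4)^{-2}$. Using Cauchy–Schwarz once more, followed by (5) and (7), we obtain
$$\mathcal I\le\frac{3a\beta^2}{p-1}\,\mathrm E_1\Big[\frac{y_{i+1}}W\sqrt{U_{i+1}}\Big]\le\frac{3a\beta^2\,\mathrm E_1[U_{i+1}]}{(p-1)(d-4)}\le\frac{CU_i^{3/2}}q .$$
So (8) is at most $C\sqrt a/q$.

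*Step 4: all observations.* Let $P'$ follow the transcript transitions of $P_1$ until $U_i$ first exceeds $a^{1/3}$, and those of $P_0$ afterwards. By (6), $P'$ is within total variation distance $a^{-1/6}$ of $P_1$.

By Step 3, each transition of $P'$ has Hellinger affinity at least $1-C\sqrt a/q$ with that of $P_0$. The affinity of the full transcripts is therefore at least $1-Cn\sqrt a/q\ge1-Ca^{-1/2}\log a$. Both total variation distances thus tend to zero as $a\to\infty$, uniformly in $q$. □

### 4.3 The Lower Bound

**Theorem 3** *There is a universal constant $\kappa_0>1$ such that, for all $\kappa\ge\kappa_0$, $q\ge1$ and $0\le\alpha\le1/5$,*

*(a) $N^*(\alpha)\ge c\,\min\big\{q,\ \sqrt\kappa\,\log\big((1+q/\sqrt\kappa)/\alpha\big)\big\}$;*

*(b) $N^*(0)\ge q$.*

**Proof:** Take $x_0=0$ and
$$f(x)=\frac L{18q}\,x^THx-\mu\varepsilon\,e_1^Tx .$$
A call at $x$ is determined by $Hx$. By orthogonalizing the calls, and adding unused directions when necessary, we can simulate $n$ calls from a transcript $T_n$. Lemmas 2 and 3 apply conditionally on the procedure's own random numbers.

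Let $A_n$ be the event that the procedure stops within $n$ calls. Under $P_1$, almost surely $e_1^Tu\ne0$, and then $f$ has no minimizer. Reliability gives $P_1(A_n)\le\alpha$. On the other hand, if $LH/(9q)$ has its spectrum in $[\mu,L]$, then $f\in\mathcal S(\mu,L)$ and $\|x_f\|\le\varepsilon$. Call such an $H$ *admissible*.

(b) The density in Lemma 2(c) is positive, so $P_1(A_{q-1})=0$ implies $P_0(A_{q-1})=0$. Admissible matrices have positive $P_0$-probability. On one of them, the procedure makes at least $q$ calls almost surely.

(a) We may assume that $\alpha>0$. Since $\Pr(A_0)\le\alpha$, we have $N^*(\alpha)\ge4/5$, so we may also assume that $q$ is large.

We use two bounds on the extreme singular values of $\Gamma$, due to Rudelson and Vershynin (2009) and Davidson and Szarek (2001) respectively:
$$\Pr\{s_{\min}\le t(\sqrt{q+a}-\sqrt{q-1})\}\le(Ct)^{a+1}+e^{-c(q+a)},$$
$$\Pr\{s_{\max}>\sqrt{q+a}+\sqrt q+t\}\le e^{-t^2/2}.$$
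For $2\le a\le q$, they place the spectrum of $\Gamma^T\Gamma$ in $[c_*a^2/q,\,9q]$ with probability at least $0.9$, where $c_*\in(0,1)$ is universal. Set
$$\kappa_0=9/c_*,\qquad a=\max\{2,\lceil3q/\sqrt{c_*\kappa}\,\rceil\}\le q.$$
Then $H$ is admissible with $P_0$-probability at least $0.9$.

Let $\overline N<\infty$ be the worst-case expected cost of a reliable procedure, and put $n=\lfloor3\overline N\rfloor$. Markov's inequality gives $P_0(A_n)\ge0.6$. If $n>q/4$ we are done, so assume that $n\le q/4$.

Lemma 2(c) gives $\mathrm E_0[1_{A_n}D_n]\le P_1(A_n)\le\alpha$. Lemma 2(a) gives
$$\mathrm E_0D_n^{-2}\le\prod_{i<n}\frac{q-i+a}{q-i-2}\le e^{4an/q}.$$
By Hölder's inequality,
$$0.6^3\le P_0(A_n)^3\le\big(\mathrm E_0[1_{A_n}D_n]\big)^2\,\mathrm E_0D_n^{-2}\le\alpha^2e^{4an/q}.$$
Since $\alpha\le1/5<0.6^3$, it follows that $n\ge(q/(4a))\log(1/\alpha)$.

If $a\ge a_0$, Lemma 3 also forces $n>(q\log a)/(336a)$, because $P_0(A_n)-P_1(A_n)\ge0.4$. If $a<a_0$, then $\log a\le C\log(1/\alpha)$. In both cases $n\ge c(q/a)\log(a/\alpha)$. Substituting the value of $a$ proves (a). □

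Promising a unique minimizer does not help. For large $b$, adding $(\max\{\|x\|-b,0\})^2$ to the functions drawn under $P_1$ gives each a unique minimizer, of norm greater than $b$. Any given finite run is unchanged once $b$ is large enough, so $P_1(A_n)\le\alpha$ still follows.

## 5 CHOOSING THE TYPE I ERROR SEQUENCE

The preceding bounds combine to give the trade-off. Let *Procedure AB* alternate calls between Procedure A and Procedure B with $\rho=1/q$, and return the first output. When $\alpha=0$, it runs only Procedure B. It is $\alpha$-reliable and uses neither $\mu$ nor $L$.

**Theorem 4** *Fix $\eta\in(0,2)$. Assume that*

*(i) $\kappa_0\le\kappa\le q^{2-\eta}$; and*

*(ii) $0\le\alpha\le1/5$.*

*Then*

*(a) $N^*(\alpha)=\Theta(\min\{q,\sqrt\kappa\log(q/\alpha)\})$, with constants depending only on $\eta$, and Procedure AB attains this order;*

*(b) $N^*(0)=(1+o(1))q$ as $q\to\infty$, uniformly over the range in (i).*

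**Proof:** Assumption (i) gives $q/\sqrt\kappa\ge q^{\eta/2}$, so the lower bounds follow from Theorem 3. It also gives $\log\kappa\le2\log q$ and $\sqrt\kappa\log^2q=o(q)$. The upper bound in (a) now follows from Theorems 1 and 2. For (b), use Theorem 2 with $\rho=\exp(-\log^2q)$. □

In this range, Theorem 4 tells us how to choose $\alpha_k$.

1. All levels between $\min\{1/q,1/5\}$ and $1/5$ cost the same, up to a constant factor.
2. Below that, the cost grows in proportion to $\sqrt\kappa\log(1/\alpha_k)$.
3. Once $\alpha_k\le\exp(-q/\sqrt\kappa)$, certainty costs the same order as a test, and one may as well take $\alpha_k=0$.

Because the cost levels off, no choice of $\{\alpha_k\}$ destroys the canonical rate of RA. Let $G(x)=\mathrm EF(x,\omega)$ be finite, and let $\overline y_m$ average $m$ independent copies of $F(\cdot,\omega)$. Call the SO problem *regular* if every $F(\cdot,\omega)$ belongs to $\mathcal S(\mu,L)$ and $\mathrm E\|\nabla F(x^*,\omega)\|^2\le\sigma^2$. Strong convexity then gives
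$$\mathrm E\|X_k^*-x^*\|^2\le\mathrm E\|\nabla\overline y_{m_k}(x^*)\|^2/\mu^2\le\sigma^2/(\mu^2m_k).\tag{9}$$

**Corollary 1** *Assume that*

*(i) the problem is regular, $q\ge2$, and $\kappa\le q^{2-\eta}$;*

*(ii) $m_k=2^k$ and $\varepsilon_k=\varepsilon_0/\sqrt{m_k}$; and*

*(iii) iteration $k$ runs Procedure AB from $X_{k-1}$ at a prescribed level $\alpha_k\in[0,1/5]$, using $N_k$ simulation calls.*

*Then, for $k\ge2$ and a constant $C_\eta$ depending only on $\eta$,*
$$\mathrm E[N_k]\,\mathrm E\|X_k-x^*\|^2\le C_\eta\Big(\varepsilon_0+\frac\sigma\mu\Big)^2\Big[\min\Big\{q,\sqrt\kappa\log\frac q{\alpha_k}\Big\}+\sqrt\kappa\log\Big(2+\frac\sigma{\mu\varepsilon_0}\Big)\Big].$$

**Proof:** Under (i), both procedures always return a point with $\|X_k-X_k^*\|\le\varepsilon_k$. For Procedure A, this follows from $\delta\lambda/\mu\le\kappa\delta^3\varepsilon_k$. By (9), the mean squared error is at most $(\varepsilon_0+\sigma/\mu)^2/m_k$, and $\mathrm E\|X_{k-1}-X_k^*\|/\varepsilon_k\le2+3\sigma/(\mu\varepsilon_0)$. Each evaluation of $\overline y_{m_k}$ takes $m_k$ simulation calls. Apply Theorems 1 and 2 and Jensen's inequality. □

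## 6 STOPPING THE RA ALGORITHM

We now verify closeness to a minimizer of $G$ itself. Here the dimension can enter almost linearly, even for fixed $\alpha$.

### 6.1 Overview

One simulation call returns $F(x,\omega)$ and $\nabla F(x,\omega)$ at a chosen $x$, for a new or previously used $\omega$. We assume that every $F(\cdot,\omega)$ is convex and differentiable and that $G$ is finite. Then $\nabla G=\mathrm E\nabla F$.

Reliability requires some restriction on the noise. For $0<\nu\le1/2$, call the problem *$\nu$-balanced* if
$$\Pr\{v^T\nabla\overline y_m(x)\le v^T\nabla G(x)\}\ge\nu\qquad\text{for all }x,v,m .$$
This is a median-bias condition of the kind used by Kuchibhotla, Balakrishnan, and Wasserman (2024). Symmetric noise has $\nu=1/2$. If all projections of the noise have kurtosis at most $K\ge3$, we may take $\nu=1/(4K)$. This holds because averaging preserves the kurtosis bound, and a centered variable $Z$ satisfies $\Pr\{Z\le0\}\ge(\mathrm EZ^2)^2/(4\,\mathrm EZ^4)$.

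Consider procedures that are $\alpha$-reliable for $G$ on every $\nu$-balanced problem. Let $W^*$ be their least worst-case expected number of simulation calls over regular problems with $\|x_0-x^*\|\le\sigma/\mu$. As before, a procedure may be tuned to $\mu,L,\sigma$, but it must remain reliable when they are wrong. Put
$$M=\frac{\sigma^2}{\mu^2\varepsilon^2},\qquad\widehat M=M\Big(1+\frac q{\log(Mq)}\Big).$$

On a regular problem, run RA with $m_k=2^k$ up to sample size $m$, taking $\lceil2\kappa\rceil$ gradient steps of size $1/L$ in each iteration. These steps reduce the distance to $X_k^*$ by a factor of at least four. By (9), the root mean squared error $\mathcal E_k$ satisfies $\mathcal E_k\le\mathcal E_{k-1}/4+5\sigma/(4\mu\sqrt{m_k})$. By induction, the output $X$ satisfies
$$\mathrm E\|X-x^*\|^2\le4\sigma^2/(\mu^2m),\tag{10}$$
at a cost of at most $C\kappa m$ calls. So, for fixed $\kappa$ and $\alpha$, $O(M)$ calls would suffice if regularity were guaranteed.

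**Theorem 5** *Assume that $M\ge2$, $0<\alpha\le1/5$ and $0<\nu\le1/2$. Then, for every $q\ge1$ and $\kappa\ge1$,*
$$c\,\widehat M\le W^*\le C_{\kappa,\nu}\,\widehat M\log(1/\alpha),$$
*where $C_{\kappa,\nu}$ depends only on $\kappa$ and $\nu$.*

For fixed $\kappa$, $\alpha$ and $\nu$, verification therefore multiplies the work by order $q/\log q$ when $M$ is polynomial in $q$. The factor becomes bounded only when $M$ is exponential in $q$.

### 6.2 The Procedure and the Upper Bound

We estimate the slope from many replications, and probe the curvature in many directions on a single sample path. The function $\psi$ below resembles the corrected objective of Johnson and Zhang (2013).

Set $\delta^2=\min\{1,(\log m)/q\}/128$ and $\lambda=\mu\delta\varepsilon/3$. Choose $m$ to be a power of two with
$$m\delta^2\ge5760\,\kappa^2M/\nu,\qquad\widehat M\le m\le C\kappa^2\widehat M/\nu.$$
This is possible because $\widehat M\ge\sqrt{Mq}$. A *trial* at $X$ has three steps.

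1. Compute $\hat g=\nabla\overline y_m(X)$ from fresh replications. Fail if $\|\hat g\|>\lambda/2$.
2. Draw a fresh $\omega$, and define $\psi(x)=F(x,\omega)-F(X,\omega)-(\nabla F(X,\omega)-2\hat g)^T(x-X)$.
3. Draw $\lceil6\sqrt m\rceil$ independent uniform unit vectors $\xi$. For each, take $\lceil\kappa\log(2\kappa/\delta)\rceil$ gradient steps of size $1/L$ on $\psi(x)-\lambda\xi^Tx$, from $X$ to a point $Y$. Fail unless every $Y$ satisfies $\|\nabla\psi(Y)-\lambda\xi\|\le\delta\lambda$ and $\|Y-X\|\le\delta\varepsilon$.

Attempt $j=1,2,\dots$ computes a fresh $X$ as in (10) and runs $\lceil(32/\nu)\log(2^j/\alpha)\rceil$ independent trials. It returns $X$ if the fraction of failed trials is less than $\nu/8$.

**Proof of the upper bound:** We first prove reliability. Suppose that $X$ fails the criterion for $G$, and take $z=X+\varepsilon u$ from Lemma 1. The variable
$$\Delta=F(z,\omega)-F(X,\omega)-\nabla F(X,\omega)^T(z-X)$$
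is nonnegative, and its mean is at most $-\nabla G(X)^T(z-X)$. Markov's inequality, balance and independence give $\psi(z)=\Delta+2\hat g^T(z-X)\le0$ with probability at least $\nu/2$.

Suppose that this occurs and the trial passes. Then each $Y$ has $\psi(Y)\ge2\hat g^T(Y-X)\ge-\lambda\delta\varepsilon$, so convexity gives $\nabla\psi(Y)^T(z-Y)\le\lambda\delta\varepsilon$. As in Theorem 1, every $\xi$ then satisfies $\xi^Tu\le4\delta$.

To bound the probability of this, write $\xi$ as a normalized standard normal vector $Z$. For $0\le t\le1/\sqrt2$,
$$\Pr\{\xi^Tu>t\}\ge\Pr\{Z_1>2t\sqrt q\}\,\Pr\Big\{\sum_{i\ge2}Z_i^2\le2q\Big\}\ge e^{-4qt^2}/6 .$$
Here we used $\Pr\{Z_1>s\}\ge e^{-s^2}/(2\sqrt2)$ for $s\ge0$. At $t=4\delta$ the bound is at least $1/(6\sqrt m)$, so some $\xi$ has $\xi^Tu>4\delta$ with probability at least $1/2$. Each trial thus fails with probability at least $\nu/4$. By Chernoff's bound, attempt $j$ returns $X$ with probability at most $\alpha2^{-j}$. Summing over $j$ proves reliability.

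On a regular problem, $\psi\in\mathcal S(\mu,L)$. If Step 1 passes, each descent in Step 3 starts with gradient norm at most $2\lambda$. It ends with gradient norm at most $\delta\lambda$, at distance at most $3\lambda/\mu=\delta\varepsilon$ from $X$. So only Step 1 can fail.

By (10), $\mathrm E\|\hat g\|^2\le10\kappa^2\sigma^2/m$. A trial therefore fails with probability at most $360\kappa^2M/(m\delta^2)\le\nu/16$. By Markov's inequality, each attempt stops with probability at least $1/2$. Since $m\ge\sqrt{2q}$ and $\log(1/\delta)\le C\log(2q)$, a trial costs at most $C_\kappa m$ calls. Summing over the independent attempts proves the bound. □

### 6.3 The Lower Bound

We hide a change of the minimizer in a region that occupies only a small cap of directions. Small caps produce a similar ratio of dimension to logarithm in approximating the diameter of a convex body (Brieden et al. 2001).

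**Proof of the lower bound:** Normalize $\mu=1$ and $x_0=0$. Put
$$n=\begin{cases}\lfloor M/20\rfloor&\text{if }Mq>2^q,\\ \lfloor10^{-5}Mq/\log(Mq)\rfloor&\text{if }Mq\le2^q.\end{cases}$$
In both cases $n+1\ge c\widehat M$. A reliable procedure stops without a call with probability at most $\alpha$, so we may assume that $n\ge20$. Suppose that a reliable procedure has worst-case expected cost at most $n/20$.

Draw $x^\circ\sim N(0,\sigma^2I/(qn))$, and let
$$F(x,\omega)=\|x-x^\circ-\omega\|^2/2,\qquad\omega\sim N(0,\sigma^2I/q).$$
This problem is regular and $1/2$-balanced, and $\|x^\circ\|\le\sigma$ with probability at least $0.95$. The procedure therefore stops within $n$ calls with probability at least $0.9$.

Its first $n$ calls, and any output produced by then, depend only on its own random numbers and on $x^\circ+\omega_1,\dots,x^\circ+\omega_n$. Given these, $x^\circ$ is normal with covariance $\sigma^2I/(2qn)$. Put $r^2=\sigma^2/(20n)$. Each such call or output $x$ satisfies
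$$\Pr\{\|x-x^\circ\|\le r\}\le\Pr\{\chi_q^2\le q/10\}\le(e^{0.9}/10)^{q/2}\le2^{-q}.\tag{11}$$
If $Mq>2^q$, then $r\ge\varepsilon$. The error probability is at least $0.9-0.5>\alpha$, a contradiction.

Now let $Mq\le2^q$. For an independent uniform unit vector $u$, let $\phi_u$ be the convex conjugate of
$$g\mapsto\max\big\{\|g\|^2/2,\ \|g\|^2/4+2\varepsilon u^Tg+r^2/8\big\}.$$
This maximum is strongly convex and has gradient $2\varepsilon u$ at $0$. Hence $\phi_u$ is convex and differentiable, with unique minimizer $2\varepsilon u$. By conjugacy, $\phi_u(y)=\|y\|^2/2$ on the open set
$$\mathcal O=\{y:\|y\|^2>8\varepsilon u^Ty+r^2/2\},$$
where the first branch of the maximum is strictly larger. Define
$$\widetilde F(x,\omega)=\phi_u(x-x^\circ)-\omega^T(x-x^\circ)+\|\omega\|^2/2 .$$
This problem is convex and $1/2$-balanced, and its mean has the unique minimizer $x^\circ+2\varepsilon u$. It gives the same responses as $F$ whenever $x-x^\circ\in\mathcal O$.

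If $\|y\|>r$ and $y\notin\mathcal O$, then $u^Ty/\|y\|\ge r/(16\varepsilon)$. The run on $F$ is independent of $u$, and $\Pr\{u^Te\ge t\}\le e^{-qt^2/2}$ for a unit vector $e$ and $t\ge0$ (Ball 1997). With (11), the probability that the two runs differ within $n$ calls is at most
$$n\big(2^{-q}+e^{-qM/(10240n)}\big)\le0.01 .$$
An output cannot be within $\varepsilon$ of both $x^\circ+2\varepsilon u$ and $x^\circ-2\varepsilon u$. By symmetry, the output of the run on $F$ is within $\varepsilon$ of the first point with probability at most $1/2$. The average error probability on $\widetilde F$ is thus at least $0.9-0.01-0.5>\alpha$, again a contradiction. □

## 7 CONCLUDING REMARKS AND FUTURE RESEARCH

For convex problems with gradients, the distance criterion of RA can be verified without a known bound on curvature. On smooth, strongly convex sample paths with $\kappa_0\le\kappa\le q^{2-\eta}$, the worst-case cost at level $\alpha$ has order $\min\{q,\sqrt\kappa\log(q/\alpha)\}$ sample-path evaluations. Verifying a solution of the stochastic problem is harder. Under the assumptions of Theorem 5, with $\kappa$, $\alpha$ and $\nu$ fixed, it multiplies the work by order $1+q/\log(Mq)$.

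Three questions are not settled here.

(i) Our bounds on $N^*(\alpha)$ need not match when $\kappa$ is close to or larger than $q^2$, or is smaller than $\kappa_0$.

(ii) Theorem 5 is sharp in $M$ and $q$. We have not determined the best dependence on $\kappa$, $\alpha$ and $\nu$, and its procedure is tuned to $\mu$, $L$ and $\sigma$.

(iii) We have treated unconstrained problems with exact sample-path gradients. The corresponding trade-offs with constraints, or with function values alone, need a separate analysis.
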